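# Short Proofs with Names for Modal Mu-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Names turn the infinite tableaux of modal mu-calculus into finite proofs. We determine how large such proofs have to be. For a valid guarded formula of length $n$, Stirling's system gives a proof with $2^{O(n^2\log n)}$ distinct sequents, and we show that this bound is attained. We present a cut-free system with fewer than $2n$ names per sequent that is sound and complete for all closed formulas, guarded or not. Every valid formula has a proof tree whose depth and number of distinct sequents are $2^{O(n\log n)}$, whatever its alternation depth. Both bounds are optimal up to the constant in the exponent. The lower bound applies to all finite cyclic proofs built from the usual tableau rules, even with cuts that introduce no new fixpoint. The upper bounds extend to converse modalities, using a calculus whose rules have exponentially many subgoals.

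## 1 Introduction

A fixpoint can be unfolded for ever, so a tableau for a modal mu-calculus formula need not terminate. Stirling [St13], following Jungteerapanich [Ju09], gives names to unfoldings and stops a branch at a suitable repetition. He proves that a closed guarded formula is valid exactly when it has a finite proof tree. For a formula of length $n$ the number of sequents, and hence the depth of the tree, is $2^{O(n^2\log n)}$. The later system of Dekker, Kloibhofer, Marti and Venema [DKMV23] also covers unguarded formulas. Its annotations range over $n^{O(nm)}$ values when there are $m$ priorities. As $m$ can be linear in $n$, the worst-case bound is the same.

In this paper we remove the dependence on alternation. Our system has proofs of depth $2^{O(n\log n)}$ with $2^{O(n\log n)}$ distinct sequents, and it needs neither cut nor guardedness (Theorem 5). No other way of annotating the usual rules does better, apart from the constant in the exponent (Theorem 9). Stirling's system sometimes needs $2^{\Omega(n^2\log n)}$ sequents (Proposition 10), so the gain is not merely one of analysis. Counting distinct sequents measures a proof in which repetitions are shared. Written out as a tree, it may still be doubly exponential.

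Section 2 recalls the logic, and Section 3 discusses earlier systems and fixes the underlying rules. The system with names is in Section 4 and the lower bounds are in Section 5. Section 6 treats converse modalities.

## 2 Modal Mu-calculus

We work with formulas in positive form:

$$\phi ::= \mathtt{tt}\mid\mathtt{ff}\mid P\mid\neg P\mid Z\mid\phi\vee\phi\mid\phi\wedge\phi\mid\langle a\rangle\phi\mid[a]\phi\mid\mu Z.\phi\mid\nu Z.\phi .$$

They have their usual meaning in labelled transition systems [Ko83], and $\models\gamma$ says that $\gamma$ is valid. We write $\sigma$ for $\mu$ or $\nu$. The *length* of a formula is the number of nodes in its syntax tree. A formula is *guarded* if a modality separates each occurrence of a variable from its binder.

Fix a closed formula $\gamma$ of length $n$ whose bound variables are distinct. Its *closure* $\mathrm{Cl}(\gamma)$ is the least set that contains $\gamma$, the immediate components of its boolean and modal members, and the unfoldings of its fixpoint members. It has at most $n$ elements.

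List the variables as $X_1,\dots,X_m$, outer ones before inner ones. The *priority* of $X_i$ is $2i$ if it is bound by $\nu$, and $2i+1$ otherwise. Put $d=2m+1$, so that $d\le 2n$. An infinite sequence of priorities is *good* if the least priority occurring infinitely often is even.

A *local move* goes from a disjunction or conjunction to a component, with priority $d$, or from $\sigma X.\phi$ to its unfolding, with the priority of $X$. In a structure, local moves act on pairs $(s,\phi)$ without changing the state $s$. There are also moves of priority $d$ from $(s,\langle a\rangle\phi)$ and $(s,[a]\phi)$ to $(t,\phi)$ whenever $s\xrightarrow{a}t$.

**Definition 1.** A *refutation* is a set of pairs $(s,\phi)$ with $\phi\in\mathrm{Cl}(\gamma)$, together with a set of moves between them, such that:

1. in no pair $(s,\phi)$ is $\phi$ either $\mathtt{tt}$ or a literal true at $s$;
2. it has all moves from each of its disjunctions, diamonds and fixpoints, and at least one move from each of its conjunctions and boxes;
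3. none of its infinite paths is good.

For $d$-tuples of ordinals, write $\alpha\succeq_p\beta$ if the first $p$ entries of $\alpha$ are lexicographically at least those of $\beta$, and strictly greater when $p$ is even. Then $\alpha\succeq_p\beta\succeq_q\delta$ implies $\alpha\succeq_{\min(p,q)}\delta$. Moreover, there is no chain $\alpha_0\succeq_{p_1}\alpha_1\succeq_{p_2}\cdots$ in which $p_1p_2\cdots$ is good.

We use two standard results.

**Fact 1** ([SE89, EJ91]).

1. If $(s,\phi)$ belongs to a refutation, then $s\not\models\phi$.
2. The pairs with $s\not\models\phi$ form a refutation for a suitable choice of moves. They can be given $d$-tuples of ordinals, their *signatures*, so that $\mathrm{sig}(x)\succeq_p\mathrm{sig}(y)$ for each chosen move of priority $p$ from $x$ to $y$.

A *Rabin condition* on a finite graph is given by finitely many pairs of sets of edges. A path satisfies it if, for some pair, it meets the first set finitely often and the second infinitely often.

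**Fact 2** ([BL69, Kl94]). Two-player games on finite graphs with $\omega$-regular winning conditions are determined. A player who can win for a Rabin condition can win with a positional strategy.

## 3 Proof Systems

Kozen's axiomatisation [Ko83], proved complete by Walukiewicz [Wa00], relies on finding induction invariants. The tableaux of Niwiński and Walukiewicz [NW96] only decompose the formula, at the price of infinite branches. We use them in the form shown in Figure 1. A sequent is a subset of $\mathrm{Cl}(\gamma)$, read disjunctively. The *goal* is above the line and its *subgoals* are below. The context $\Gamma$ may contain the principal formula.

$$\Gamma,P,\neg P\qquad\qquad\Gamma,\mathtt{tt}$$

$$\frac{\Gamma,\phi\vee\psi}{\Gamma,\phi,\psi}\qquad\frac{\Gamma,\phi\wedge\psi}{\Gamma,\phi\quad\ \Gamma,\psi}\qquad\frac{\Gamma,\sigma Z.\phi(Z)}{\Gamma,\phi(\sigma Z.\phi(Z))}\qquad\frac{\Gamma,\langle a\rangle\Sigma,[a]\psi}{\Sigma,\psi}\qquad\frac{\Gamma,\Delta}{\Gamma}$$

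*Figure 1: Axioms and rules without names.*

Each subgoal comes with *steps* $(\phi,p,\chi)$, which lead from a formula $\phi$ of the goal to a formula $\chi$ of the subgoal with priority $p$. In the modal rule, steps of priority $d$ lead from $[a]\psi$ and the members of $\langle a\rangle\Sigma$ to their bodies. In the other rules, the steps are the displayed local moves together with $(\phi,d,\phi)$ for $\phi\in\Gamma$.

Section 4 uses only the following features of these rules.

**Definition 2.** A *calculus* has finitely many sequents, one of them initial, and finitely many rule instances. Each sequent carries a finite set of formulas. Each subgoal of an instance has a set of steps, with priorities in $\{1,\dots,d\}$, and each of its formulas is the target of a step. An *axiom* is an instance without subgoals.

A *plain proof* is a rooted graph, finite or infinite, whose nodes carry rule instances. The goal at the root is the initial sequent. For each subgoal, a node has an edge to a node with that goal. Every infinite path must have a *good trace*, that is, a chain of steps along a tail of the path whose priorities form a good sequence.

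For Figure 1 the initial sequent is $\{\gamma\}$. The next result is known [NW96, FL13, DKMV23]. We prove it for the present rules because we allow unguarded formulas.

**Proposition 3.** $\models\gamma$ if and only if $\gamma$ has a plain proof.

*Proof.* Consider the game in which Prover picks a rule instance and Refuter picks a subgoal. A player who cannot move loses, and Prover wins an infinite play if it has a good trace. This condition is $\omega$-regular, and a winning strategy for Prover is a plain proof. So if there is no plain proof, Refuter has a winning strategy. We build a countermodel from it.

Take a finite play consistent with the strategy, ending in $\Gamma$. Let Prover continue for ever with the rules for $\vee$, $\wedge$ and $\sigma$, never discarding a formula and treating each formula of these kinds infinitely often. If there is none, he idles by weakening. The sequents increase to a limit $\Delta$, which is not an axiom.

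Retain the local moves that are used infinitely often in this play. These include all moves from disjunctions and fixpoints in $\Delta$, and a move from each conjunction. A formula can wait by steps of priority $d$, so every path of retained moves is followed by a trace, with extra steps of priority $d$. Hence no such path is good.

There are finitely many triples $(\phi,p,\chi)$ such that a path of retained moves from $\phi\in\Gamma$ to $\chi$ has least priority $p$, where the empty path counts as $d$. Stop the play at a point where the sequent is $\Delta$ and each such triple is realised by a chain of steps from $\Gamma$. Create a state $s$ with $\Delta_s=\Delta$. For each $[a]\psi\in\Delta$, apply the modal rule with all the $\langle a\rangle$-formulas of $\Delta$, and repeat the construction to obtain an $a$-successor of $s$.

Starting from $\{\gamma\}$, this gives a tree. Let $P$ hold at $s$ exactly when $\neg P\in\Delta_s$. Take the pairs $(s,\phi)$ with $\phi\in\Delta_s$, the retained moves, all moves from diamonds, and the move from each box to the successor made for it. An infinite path that stays at one state is not good. Any other infinite path follows a branch, which is a play won by Refuter. That play has a trace with the same least priority in each successive state, so again the path is not good. We have a refutation, and $\gamma$ fails at the root.

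For soundness, suppose that $\gamma$ fails at a state. Follow a plain proof from its root while keeping a state that falsifies the whole sequent. At conjunctions and boxes, take the moves of Fact 1(2). No axiom is reached, and every step of priority $p$ relates the signatures by $\succeq_p$. The path is therefore infinite and has no good trace, a contradiction. ∎

Systems with names replace the condition on traces by a condition at each leaf. Those of [Ju09, St13] are related to Safra's determinisation, a connection developed in [LW23, DKMV23]. They keep separate records for each $\nu$-variable or each even priority, and this puts the extra factor in the exponent.

There is reason to expect a saving. Cai and Zhang [CZ12] determinise parity automata into Rabin automata with $2^{O(n\log n)}$ states; see also [SV14]. Together with Fact 2, such a construction bounds the size of plain proofs. We do not use it. We obtain the bound directly, inside a calculus whose proofs are checked leaf by leaf.

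## 4 Proof System with Names

Fix a calculus with $S$ sequents, each carrying at most $k\ge1$ formulas, and fix a supply of $3k$ names. A name will stand for a segment of a trace and will remember only the least priority in that segment. Names are not tied to variables.

**Definition 3.** An *annotation* of a sequent gives each formula $\phi$ a word $u_\phi$ of distinct names, and each name $z$ in use a priority $c(z)$. The *support* of $z$ is the set of formulas whose words contain $z$. We require that

1. two words containing $z$ agree up to and including $z$;
2. different names in use have different supports.

A *named sequent* is an annotated sequent together with a *control*, which is a list of distinct pairs $(z,p)$ with $z$ a name and $p$ an even priority.

By (1), any two supports are nested or disjoint. By (2), therefore, fewer than $2k$ names are in use. An annotation is determined by the last name of each word and by the predecessor and priority of each name. This gives the following count.

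**Fact 4.** There are at most $B=S(3k+1)^{4k}d^{3k}$ annotated sequents.

A rule instance is applied to a named sequent by carrying out three stages for each subgoal.

**Extend.** For each formula $\chi$ of the subgoal, choose one step $(\phi,p,\chi)$. Give $\chi$ the word $u_\phi y_\chi$ and set $c(y_\chi)=p$. The names $y_\chi$ are distinct and are not in use in the goal.

**Merge.** Names that now have the same support form a consecutive block $z\,y_1\cdots y_r$ in every word containing them. For each such maximal block with $r\ge1$, put $q=\min_i c(y_i)$. Erase $y_1,\dots,y_r$ and replace $c(z)$ by $\min(c(z),q)$. We say that $z$ *signals* $q$.

**Control.** A pair $(z,p)$ is *broken* if $z$ is out of use in the goal or in the subgoal, or if $z$ signals a priority less than $p$. It is *reset* if it is not broken and $z$ signals $p$. Choose a prefix of the control that contains no broken pair. This prefix is *kept*, and any further pairs may be appended to it.

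**Definition 4.** A *proof tree* is a finite tree of named sequents with the following properties.

1. The root is the initial sequent, with empty words and empty control.
2. The children of an inner node result from applying a rule instance.
3. Each leaf is an axiom or has a *companion*. This is a proper ancestor with the same named sequent such that, for some $i$, the first $i$ pairs of the control are kept on every edge from companion to leaf, and the $i$th pair is reset on one of these edges.

Figure 2 proves the example $Z=\nu Z.\mu X.[a]Z\vee\langle a\rangle X$ of [St13], where $X$ also abbreviates the unfolding of $Z$. Here $c(x)=2$ and $c(y)=c(z)=5$. In the last line we choose the step from $Z$ to $X$, which has priority 2. Its fresh name and $y$ both merge into $x$. This resets $(x,2)$, so the second line is a companion of the last.

$$\begin{array}{rcl}&\vdash&Z\\(x,2)&\vdash&X^{x}\\(x,2)&\vdash&([a]Z\vee\langle a\rangle X)^{x}\\(x,2)&\vdash&[a]Z^{xy},\ \langle a\rangle X^{xz}\\(x,2)&\vdash&Z^{xy},\ X^{xz}\\(x,2)&\vdash&X^{x}\end{array}$$

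*Figure 2: A proof tree with one branch.*

**Theorem 5.** Let $\gamma$ be a closed formula of length $n$, guarded or not. Then $\models\gamma$ if and only if $\gamma$ has a proof tree over the rules of Figure 1. Each sequent uses fewer than $2n$ names. If $\models\gamma$, the tree can be chosen so that its depth and its number of distinct named sequents are at most

$$2^n(3n+1)^{4n}(2n)^{3n}=2^{O(n\log n)}.$$

We prove this through two lemmas that hold in any calculus. The first says what the names detect. Its method, compressing a tree of traces, goes back to Muller and Schupp [MS95]. On a path from the root, the *history* of a formula is the unique chain of chosen steps that leads to it from the initial sequent.

**Lemma 6.** On an infinite path of applications from the root, the chosen steps contain a good trace if and only if some pair is broken finitely often and reset infinitely often.

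*Proof.* We associate with each name in use a nonempty chain of chosen steps, its *segment*. Extend creates segments of length one, and Merge concatenates the segments of a block. By induction, $c(z)$ is the least priority in the segment of $z$, and the history of $\phi$ is the concatenation of the segments named in $u_\phi$. While $z$ stays in use, its segment changes only when $z$ signals. It then grows on the right by a piece whose least priority is the value signalled.

Suppose that $(z,p)$ is broken finitely often and reset infinitely often. Then the segments of $z$ converge to an infinite trace. Eventually all the added pieces have least priority at least $p$, and infinitely many have least priority $p$. So the trace is good.

Conversely, let $\beta_0,\beta_1,\dots$ be the formulas of a good trace of chosen steps, extended back to the root. Let $p$ be its least recurring priority. Call a name *permanent* if it occurs in $u_{\beta_t}$ for all large $t$. The first name of $u_{\beta_1}$ is permanent, since Merge never erases the first name of a word. Eventually the permanent names occur in a fixed order. Let $z$ be the last of them.

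After any sufficiently late Extend, $z$ has an immediate successor $y$ in the word of the trace. By the choice of $z$, this $y$ is later erased, and until then it immediately follows $z$. When it is erased it lies in the block of $z$. Since $z$ survives, $z$ heads that block and signals.

Thus $z$ signals infinitely often, and its segments exhaust a tail of the trace. The values signalled are the least priorities of successive pieces of this tail. They are eventually at least $p$ and infinitely often equal to $p$. ∎

The second lemma shows that the steps can be chosen without knowing the future. The ordering used is related to that of the rule Thin in [St13] and to the profiles of [FKVW15]. It is needed only in the proof and is not recorded in the sequents.

**Lemma 7.** The steps can be chosen, depending only on the path so far, so that every infinite path with a good trace has a good trace of chosen steps.

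*Proof.* For a history $h$ with priorities $p_1\cdots p_t$, define a key $K(h)=(K_1,\dots,K_d)$ as follows.

- For odd $q$, $K_q$ is the last position $i$ with $p_i\le q$, or $0$ if there is none. Smaller numbers are *better*.
- For even $q$, $K_q$ is the set of positions $i>K_{q-1}$ with $p_i=q$. Of two different sets, the one containing the least element of their symmetric difference is *better*.

Keys are compared lexicographically. For each formula of a subgoal, choose a step that gives it a history with the best possible key.

Suppose that the path has a good trace $(\phi_t)$ with least recurring priority $p$. Let $h_t$ be the history of $\phi_t$. By our choice, the key of $h_{t+1}$ is at least as good as the key of $h_t$ followed by the next step of this trace. Appending a priority greater than $p$ leaves the first $p$ components of a key unchanged. Appending $p$ leaves the first $p-1$ unchanged and strictly improves component $p$. So, from some time on, the first $p$ components of $K(h_t)$ never become lexicographically worse, and they improve infinitely often.

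Let $q\le p$ be the least index whose component is not eventually constant. From some time on, that component never worsens, and it improves infinitely often. A natural number cannot decrease for ever, so $q$ is even. Let $a$ be the eventual value of $K_{q-1}(h_t)$, and put $A_t=K_q(h_t)$.

The characteristic sequences of the $A_t$ are eventually lexicographically monotone. They therefore converge pointwise to a set $A$ that is at least as good as every late $A_t$. If $A$ were finite, every late $A_t$ would contain $A$. It would then be at least as good as $A$, and hence equal to $A$. This contradicts the infinitely many improvements, so $A$ is infinite.

By König's lemma there is an infinite chain of chosen steps, each prefix of which is a prefix of infinitely many $h_t$. At a position $i>a$ its priority is at least $q$, with equality exactly when $i\in A$. This chain is a good trace. ∎

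**Proposition 8.**

1. If a calculus has a plain proof, it has a proof tree of depth at most $B$ with at most $B$ distinct named sequents.
2. Erasing the names from a proof tree and identifying leaves with their companions gives a plain proof.
3. If there is a proof tree with $N$ distinct named sequents, there is a plain proof with at most $N$ nodes.

*Proof.* (1) Consider the *naming game*, whose positions are the annotated sequents without controls. Prover picks a rule instance and carries out Extend and Merge for each subgoal. Refuter then picks a subgoal. A player who cannot move loses. Prover wins an infinite play if some pair is broken finitely often and reset infinitely often. This is a Rabin condition.

Prover wins by following the plain proof and choosing steps as in Lemma 7, because of Lemma 6. By Fact 2 he has a positional winning strategy. Let $G$ be the graph of the positions and edges reachable under it. It has at most $B$ nodes.

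We now supply the controls. A *component* of a set of edges is a maximal nonempty strongly connected subset. Let $C$ be a component of $G$. Some play eventually stays in $C$ and uses each of its edges infinitely often. As Prover wins this play, some pair is reset on an edge of $C$ and broken on none. Assign this pair to $C$, delete the edges of $C$ that reset it, and treat the components of the remainder in the same way.

The components containing a given node form a chain. Let its control be the list of their pairs, outermost first. These pairs are distinct, since each is reset in its own component and in no deeper one. The control of the root is empty, since an edge leaving the root breaks every pair.

Along an edge, keep the pairs of the components that contain the edge. They are unbroken, and they form a common prefix of the controls at its two ends. So every edge is a correct application.

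Take any closed walk in $G$ and the deepest component containing all its edges. The pair of that component, and all earlier pairs, are kept along the walk. Some edge of the walk resets that pair, for otherwise the walk would lie in a deeper component. Hence we obtain a proof tree by unravelling $G$ and stopping each branch at an axiom or at the first repeated node. It has the required bounds.

(2) Follow an infinite path through a proof tree, jumping from leaves to their companions. Among the tree edges used infinitely often, choose an edge $e$ whose kept prefix has least length $j$. From some point on, the first $j$ pairs of the control are unchanged and unbroken.

The path leaves the subtree below $e$ infinitely often. So it infinitely often jumps from one particular leaf below $e$ to a companion above $e$. Between two such jumps it uses every edge from that companion to that leaf, because a subtree can be entered only through its top edge. The index $i$ of this leaf in Definition 4 is at most $j$, since $e$ is one of those edges. Thus the $i$th pair is broken finitely often and reset infinitely often. Lemma 6 gives a good trace.

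(3) Restrict the naming game to the positions and applications occurring in the tree. By the proof of (2), Prover wins by following the tree. A positional winning strategy has at most $N$ positions, and by Lemma 6 its graph is a plain proof. ∎

*Proof of Theorem 5.* Combine Propositions 3 and 8, with $S\le2^n$, $k=n$ and $d\le2n$. ∎

A control may have quadratically many pairs. It does not affect the count, because in the proofs just constructed it is determined by the rest of the sequent. Ordering the cycles of a finished proof in this way follows the Rabin measures of [KK95] and the induction orders of [SD03]. The use of history-dependent choices to save states in a Rabin condition has a parallel in [CCFL23].

One can guess $G$ and run the recursion on components in time polynomial in its size. Validity is therefore in nondeterministic time $2^{O(n\log n)}$.

## 5 Lower Bounds

Our first bound concerns plain proofs. It therefore applies to any system whose proofs become plain proofs when their annotations are erased.

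We also allow a strong form of cut. A *modal combination* is a formula built with $\vee$, $\wedge$ and the modalities from constants, literals, members of $\mathrm{Cl}(\gamma)$ and their duals (negations in positive form). A *modal cut* is the rule

$$\frac{\Gamma}{\Gamma,\psi\qquad\Gamma,\overline\psi}$$

where $\psi$ is a modal combination of any size and $\overline\psi$ is its dual. In a proof with modal cuts, sequents are finite sets of modal combinations. The steps of a cut are $(\phi,d,\phi)$ for $\phi\in\Gamma$, and traces may start at cut formulas. Dual fixpoints receive priorities in the same manner as the original ones.

**Theorem 9.** For each $n\ge2$ there is a valid guarded formula $\gamma_n$ of length $O(n)$, with one $\nu$-variable and $O(n)$ atomic propositions, such that the following hold.

1. Every plain proof of $\gamma_n$, with or without modal cuts, has a path through $n^n$ distinct nodes.
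2. If such a proof is a finite tree with back edges to ancestors, its depth is at least $n^{n/2}-1$.
3. Every proof tree for $\gamma_n$ in the system of Theorem 5 has at least $n^n$ distinct named sequents and depth at least $n^{n/2}-1$.

*Proof.* We use one action, writing $\Diamond$ and $\Box$ for its modalities. The atomic propositions are $C$ and the members of $\mathcal D=\{D_l,V_l:1\le l<n\}$. Put $D_0=V_0=\mathtt{tt}$ and $D_n=V_n=\mathtt{ff}$. For $1\le i,j\le n$ let

$$\delta_i=D_{i-1}\wedge\neg D_i,\qquad\upsilon_j=V_{j-1}\wedge\neg V_j .$$

The *digit* of a state is the least $i$ for which $D_i$ fails. Its *value* is the least $j$ for which $V_j$ fails. Define, renaming bound variables apart,

$$\begin{aligned}
A_j&=\mu X.\Diamond\big(X\vee((\upsilon_j\wedge\neg C)\wedge Z)\big),\\
B_i&=\mu X.\Diamond\big(((D_i\wedge\neg C)\wedge X)\vee((\delta_i\wedge C)\wedge Z)\big),\\
W&=\nu Z.\Big(\bigvee_j((\upsilon_j\wedge C)\wedge A_j)\vee\bigvee_i((\delta_i\wedge\neg C)\wedge B_i)\Big),\\
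G&=\mu Y.\big(\Box(C\vee Y)\vee\Box(\neg C\vee Y)\big),\\
F&=\mu X.\Big(\Diamond X\vee W\vee\bigvee_{P\in\mathcal D}(\Diamond P\wedge\Diamond\neg P)\Big),\\
\gamma_n&=G\vee F.
\end{aligned}$$

Informally, the states of a path write values to the digits of a counter. The proposition $C$ challenges a write to show that it decreases the counter. In a sequence of pairs $(i_t,j_t)$ of digits and values, say that $b$ *overwrites* $a$ if $a<b$, $i_a=i_b$, and $i_t>i_a$ for all $t$ with $a<t<b$.

*Validity.* Suppose that $\gamma_n$ fails at $s_0$. Since $F$ fails, $W$ is false at every reachable state, and all successors of such a state have the same digit and value. A state falsifying $G$ has a successor falsifying $G$ where $C$ is true, and another where $C$ is false. So we can build a path $s_0s_1\cdots$ on which we choose the truth of $C$ at $s_t$ after learning its digit $i_t$ and value $j_t$.

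We do so in rounds. Each round has a strict linear order $\prec$ on $\{1,\dots,n\}$, and each order is used infinitely often. We make $C$ false at $s_b$ unless $b$ overwrites a time $a$ of the current round and $j_b\prec j_a$ fails. In that case we make $C$ true, record the arc $j_a\to j_b$, and end the round.

Every round ends. Otherwise, take the least digit occurring infinitely often in it. The values at the late occurrences of that digit would decrease for ever.

The arcs recorded infinitely often contain a cycle, possibly a loop. Otherwise some order has $j'\prec j$ for each such arc $j\to j'$. None of the infinitely many rounds using that order could then record one of these arcs, although each of them records some arc. (The use of cycles here comes from Michel's lower bound for Büchi complementation [Mi88].)

Going round the cycle gives times $a_1<b_1<a_2<b_2<\cdots$ such that each $(a_r,b_r)$ records an arc and $j_{b_r}=j_{a_{r+1}}$. Interpret $Z$ as the set of states at these times. Then $s_{a_r}$ satisfies $\delta_i\wedge\neg C\wedge B_i$ for $i=i_{a_r}$, and $s_{b_r}$ satisfies $\upsilon_j\wedge C\wedge A_j$ for $j=j_{b_r}$. The set is thus a post-fixed point of the body of $W$. So $W$ holds at $s_{a_1}$, a contradiction.

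*A slow counter.* Let $\Lambda_{n+1}$ be the empty list, and for $i\le n$ put

$$\Lambda_i=(i,n)\,\Lambda_{i+1}\,(i,n-1)\,\Lambda_{i+1}\cdots(i,1)\,\Lambda_{i+1}.$$

Write $\Lambda_1=(i_1,j_1)\cdots(i_M,j_M)$, so that $M\ge n^n$. Different copies of $\Lambda_i$ are separated by a smaller digit. Hence $j_b<j_a$ whenever $b$ overwrites $a$ in this list.

Define a structure with states $(r,c)$, where $1\le r\le M$ and $c\in\{0,1\}$. At $(r,c)$, let $C$ hold if $c=1$, let $D_l$ hold if $l<i_r$, and let $V_l$ hold if $l<j_r$. The successors of $(r,0)$ for $r<M$ are $(r+1,0)$ and $(r+1,1)$. The successors of every other state are $(1,0)$ and $(1,1)$.

We evaluate modal combinations in this structure in a nonstandard way. Every fixpoint formula of $\mathrm{Cl}(\gamma_n)$ is declared false everywhere and its dual true. All other connectives have their usual meaning. The unfoldings of these fixpoint formulas are then false as well:

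- for $A_j$, $B_i$ and $W$ this is immediate;
- for $G$ it holds because both truth values of $C$ occur among the successors of each state;
- for $F$ it holds because the successors of a state agree on $\mathcal D$.

*The long path.* Take a plain proof of $\gamma_n$, possibly with modal cuts. Starting from its root and the state $(1,0)$, follow a path on which every formula of the sequent is false in this evaluation. At a conjunction, take the left conjunct if it is false and the right one otherwise. At a cut, take the false formula. At a modal rule, move to a successor falsifying the body of the box.

No axiom is reached, so the path is infinite and has a good trace. No dual fixpoint is a member of a sequent on the path, so this trace unfolds $W$ infinitely often. In the definitions of $A_j$, $B_i$ and $W$, call the propositional left conjunct in front of $X$, $Z$, $A_j$ or $B_i$ a *test*. A trace can pass a test only at a state where the test holds.

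We claim that $(M,0)$ is visited. Suppose not, and consider two consecutive unfoldings of $W$ on the trace.

- If the trace goes through $A_j$, then $C$ holds at the first unfolding and fails at the second, and both states have value $j$.
- If it goes through $B_i$, then $C$ fails at the first and holds at the second, and both states have digit $i$. The states in between have larger digits and falsify $C$. All these states therefore occupy consecutive positions of $\Lambda_1$, and the last overwrites the first. So the value strictly decreases.

The two cases alternate, which gives an infinite decreasing sequence of values. This proves the claim.

To reach $(M,0)$ the path must pass consecutively through $(1,0),(2,0),\dots,(M,0)$. This part of the path has at least $M$ nodes, and $C$ is false throughout it. None of its edges, therefore, passes a test $\upsilon_j\wedge C$ or $\delta_i\wedge C$. But a trace must pass such a test to get from one unfolding of $W$ to the next. If a node were repeated in this part, going round the resulting cycle for ever would give a path without a good trace. So its nodes are distinct, which proves (1).

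*Depth.* In a tree of depth $h$ with back edges, a path without repeated nodes consists of descents separated by back edges. Each back edge must lead strictly above the start of the preceding descent. There are thus at most $h+1$ descents, each with at most $h+1$ nodes. So $(h+1)^2\ge n^n$, which proves (2).

Part (3) follows from (1), (2) and Proposition 8. ∎

We next show that the system of [St13] cannot achieve the bound of Theorem 5. We recall the features we need. Its axioms and logical rules are those of Figure 1 without the separate weakening rule, and each rule consumes its principal formula. Unfolding a variable deletes from that formula's word all names of later variables. Unfolding a $\nu$-variable also appends a fresh name both to the word and to the control, which lists all names in use. The rule Thin needs two copies of one formula, and Reset needs two names of one variable in a word.

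**Proposition 10.** For each $n\ge2$ there is a valid guarded formula of length $O(n)$ all of whose proof trees in the system of [St13] have at least $(n^2)!/(n!)^n=2^{\Omega(n^2\log n)}$ distinct sequents.

*Proof.* Put

$$T=\mu Y_1.\nu Z_1.\cdots\mu Y_n.\nu Z_n.\mu Y_{n+1}.\big(\neg P\vee\Diamond^n(Y_1\wedge Z_1\wedge\dots\wedge Y_n\wedge Z_n\wedge Y_{n+1})\big).$$

The formula is

$$\nu Y.(P\wedge\Box Y)\ \vee\ \neg Q\ \vee\ \mu U.\big(T\vee(Q\wedge\Diamond(U\vee\Diamond(U\vee\cdots\Diamond U)))\big),$$

with $n-1$ displayed diamonds in the last disjunct. By unfolding, $T$ is equivalent to $\neg P\vee\Diamond^nT$. So the last disjunct holds at any $Q$-state from which a $\neg P$-state is reachable, and the formula is valid.

Walk through a proof tree, jumping from leaves to companions. Let *time* be the number of modal rules passed. Choose the conjunct $\Box Y$ rather than $P$, and choose $Q$ at all times except $0$. No axiom is met. By guardedness the other rules cannot go on for ever, so time is unbounded.

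Unless it is discarded, a copy of $T$ with an empty word starts at each time $r<n$. Only copy $r$ can supply $\neg P$ at times congruent to $r$ modulo $n$. No copy can be discarded. If one were, we could choose $P$ at a later such time, and then neither an axiom nor a modal rule could be reached.

Each copy carries its own name for each $Z_j$. Different copies are always different formulas. At time $qn+r$, for $q\ge1$, we choose a conjunct for copy $r$. Choosing $Y_j$ with $j\le n$ replaces its names for $Z_j,\dots,Z_n$ by fresh names at the end of the control. Choosing $Y_{n+1}$ changes nothing. Thin and Reset never apply to these names.

Let $\rho$ be a word of length $n^2$ in which each of $0,\dots,n-1$ occurs $n$ times. Suppose that its $q$th letter is the $j$th occurrence of $r$. During the times $qn,\dots,qn+n-1$, choose $Y_j$ for copy $r$ and $Y_{n+1}$ for the other copies. At time $n^3+n$, read the names of the $Z_j$ in the order of the control, noting the copy that carries each. The result is $\rho$. Different words $\rho$ therefore lead to different sequents of the tree. ∎

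## 6 Converse Modalities

Suppose now that each action $a$ has a converse $\breve a$, whose own converse is $a$, and which is interpreted by the reversed relation. Vardi [Va98] showed that this logic is decidable, and cyclic proof systems for it are given in [AELMV23, KV25]. The trace atoms of [KV25] record detours between pairs of formulas, which takes quadratically many bits. We record only how signatures compare, an idea close to the ordinal constraints of [AELMV23].

A *ranking* of $\Gamma\subseteq\mathrm{Cl}(\gamma)$ is the family of relations $\succeq_p$ induced on $\Gamma$ by a map to $d$-tuples of ordinals. It is determined by the lexicographic preorder and by the first coordinate at which each two consecutive classes differ. So $\Gamma$ has at most $(nd)^n$ rankings.

**Definition 5.** A *ranked sequent* is a set $\Gamma\subseteq\mathrm{Cl}(\gamma)$ with a ranking, such that:

1. $\Gamma$ contains neither $\mathtt{tt}$ nor complementary literals;
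2. every local move from a disjunction or fixpoint in $\Gamma$, and at least one from each conjunction in $\Gamma$, is *respected*.

A move of priority $p$ from $\phi$ to $\chi$ is respected if $\chi\in\Gamma$ and $\phi\succeq_p\chi$.

The *ranked calculus* consists of these sequents and a separate initial sequent $\{\gamma\}$. The initial sequent has one rule. Its subgoals are all ranked sequents containing $\gamma$, with steps $(\gamma,1,\chi)$ for every $\chi$ in the subgoal.

A ranked sequent $(\Gamma,\succeq)$ has one rule for each $[a]\psi\in\Gamma$. Write $\phi\downarrow\chi$ if $(\phi,\chi)=([a]\psi,\psi)$ or $\phi=\langle a\rangle\chi\in\Gamma$. The subgoals are all ranked sequents $(\Delta,\succeq')$ such that

- (i) $\phi\downarrow\chi$ implies $\chi\in\Delta$;
- (ii) $\langle\breve a\rangle\theta\in\Delta$ implies $\theta\in\Gamma$;
- (iii) $\phi\downarrow\chi$ and $\chi\succeq'_p\langle\breve a\rangle\theta$ imply $\phi\succeq_p\theta$.

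There is a step $(\phi,p,\chi')$ whenever $\phi\downarrow\chi$ and $\chi\succeq'_p\chi'$ for some $\chi$. There is also a step $([a]\psi,1,\chi')$ for every $\chi'\in\Delta$. These last steps serve only to meet Definition 2, and a good trace uses them finitely often.

**Theorem 11.** A closed formula $\gamma$ of length $n$ with converse modalities is valid if and only if it has a proof tree over the ranked calculus. The tree can be chosen with depth $2^{O(n\log n)}$ and with $2^{O(n\log n)}$ distinct named sequents.

*Proof.* We have $S\le1+2^n(nd)^n$ and $k=n$. By Proposition 8 it suffices to show that $\gamma$ is valid exactly when it has a plain proof.

Suppose that there is no plain proof. Then Refuter wins the game of Proposition 3 for this calculus. Her strategy gives a tree of ranked sequents $(\Gamma_s,\succeq^s)$, with $\gamma$ at the root and a child for each box. Join $s$ by an $a$-transition to the child made for $[a]\psi$, and add the converse transition. Let $P$ hold at $s$ exactly when $\neg P\in\Gamma_s$.

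Take the pairs $(s,\phi)$ with $\phi\in\Gamma_s$, the respected local moves, all moves from diamonds, and the move from each box to its own child. By (i) and (ii), these moves stay among the pairs. To obtain a refutation, we must exclude good paths.

First, consider a finite path from $(s,\phi)$ to $(s,\theta)$ that stays in the subtree of $s$ and has least priority $p$. We claim that $\phi\succeq^s_p\theta$. This follows by induction on length. The empty path has $p=d$, and $\succeq^s_d$ is reflexive. Any other path begins either with a respected local move or with an excursion into the subtree of a child. For an excursion, apply the induction hypothesis at the child and then (iii). In both cases, compose with the induction hypothesis for the rest of the path.

Now suppose that an infinite path is good, with least recurring priority $p$. If it visits some state infinitely often, take such a state $s$ of least depth. The path eventually stays in the subtree of $s$. Some pair $(s,\phi)$ then recurs with least intervening priority $p$. This gives $\phi\succeq^s_p\phi$, which is impossible because $p$ is even.

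So each state is visited finitely often. Let $s_0$ be a visited state of least depth. After its last visit to $s_0$ the path stays in the subtree of a child $s_1$. After its last visit to $s_1$ it stays in the subtree of a child $s_2$, and so on. By the claim, the formulas at these last visits are linked by steps whose priorities are the least priorities of the intervening parts of the path. They form a good trace on a play won by Refuter, a contradiction. Hence we have a refutation, and $\gamma$ is not valid.

For soundness, suppose that $\gamma$ fails somewhere. At each state $s$, the false formulas of $\mathrm{Cl}(\gamma)$, ranked by their signatures, form a ranked sequent. When the rule for $[a]\psi$ is applied to it, move to the successor $t$ given by Fact 1(2). Conditions (i) and (ii) hold by the semantics. Condition (iii) follows from

$$\mathrm{sig}(s,\phi)\succeq_d\mathrm{sig}(t,\chi)\succeq_p\mathrm{sig}(t,\langle\breve a\rangle\theta)\succeq_d\mathrm{sig}(s,\theta).$$

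So the sequent of $t$ is a subgoal. In this way any plain proof would have an infinite path on which each step of priority $p>1$ relates the signatures by $\succeq_p$. Such a path has no good trace. ∎

## 7 Conclusion

We have given a cut-free proof system with names for the whole of modal mu-calculus. In the worst case, its smallest proofs have $2^{\Theta(n\log n)}$ distinct sequents and its shallowest proofs have depth $2^{\Theta(n\log n)}$. Alternation therefore affects at most the constant in the exponent: one greatest fixpoint, with least fixpoints inside it, already forces these bounds.

Three questions remain. Theorem 9 does not cover cuts that introduce new fixpoints, and these might give shorter proofs. We have not determined the least size of proofs written as trees without sharing. Finally, our short proofs come from winning strategies in a Rabin game, and we do not know whether they can be found in deterministic time $2^{O(n\log n)}$.

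## References

[AELMV23] B. Afshari, S. Enqvist, G. E. Leigh, J. Marti, Y. Venema. Proof systems for two-way modal mu-calculus. *J. Symbolic Logic*, online 2023.

[BL69] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.

[CCFL23] A. Casares, T. Colcombet, N. Fijalkow, K. Lehtinen. From Muller to parity and Rabin automata: optimal transformations preserving (history) determinism. arXiv:2305.04323.

[CZ12] Y. Cai, T. Zhang. Can nondeterminism help complementation? GandALF 2012. arXiv:1110.5942.

[DKMV23] M. Dekker, J. Kloibhofer, J. Marti, Y. Venema. Proof systems for the modal μ-calculus obtained by determinizing automata. TABLEAUX 2023. arXiv:2307.06897.

[EJ91] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.

[FKVW15] S. Fogarty, O. Kupferman, M. Y. Vardi, T. Wilke. Profile trees for Büchi word automata, with application to determinization. *Inf. Comput.* 245, 2015.

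[FL13] O. Friedmann, M. Lange. Deciding the unguarded modal μ-calculus. *J. Applied Non-Classical Logics* 23, 2013.

[Ju09] N. Jungteerapanich. A tableau system for the modal μ-calculus. TABLEAUX 2009.

[KK95] N. Klarlund, D. Kozen. Rabin measures. *Chicago J. Theor. Comput. Sci.*, 1995.

[Kl94] N. Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Ann. Pure Appl. Logic* 69, 1994.

[Ko83] D. Kozen. Results on the propositional μ-calculus. *Theor. Comput. Sci.* 27, 1983.

[KV25] J. Kloibhofer, Y. Venema. Interpolation for the two-way modal μ-calculus. LICS 2025. arXiv:2505.12899.

[LW23] G. E. Leigh, D. Wehr. From GTC to Reset: generating reset proof systems from cyclic proof systems. arXiv:2301.07544.

[Mi88] M. Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.

[MS95] D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.* 141, 1995.

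[NW96] D. Niwiński, I. Walukiewicz. Games for the μ-calculus. *Theor. Comput. Sci.* 163, 1996.

[SD03] C. Sprenger, M. Dam. On the structure of inductive reasoning: circular and tree-shaped proofs in the μ-calculus. FoSSaCS 2003.

[SE89] R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81, 1989.

[St13] C. Stirling. A proof system with names for modal mu-calculus. 2013. arXiv:1309.5129.

[SV14] S. Schewe, T. Varghese. Determinising parity automata. arXiv:1401.5394.

[Va98] M. Y. Vardi. Reasoning about the past with two-way automata. ICALP 1998.

[Wa00] I. Walukiewicz. Completeness of Kozen's axiomatisation of the propositional μ-calculus. *Inf. Comput.* 157, 2000.
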